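\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\bt}{\mathbf t}
\newcommand{\CREST}{\mathbf{CREST}}
\newcommand{\OSE}{\mathbf{OSE}}

\title{Anytime Rank Guarantees for Infinitely Many-Armed Bandits:\\ The Optimal Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner samples arms from an infinite reservoir and must recommend one of them at every time $t$. Pilliat (2025) showed that, under sub-Gaussian noise and with probability $1-\delta$, the recommendation can be kept in the top $\eta$ fraction of the reservoir as soon as $t\ge\psi S(\eta)$. Here $S$ is an explicit complexity function and the overhead $\psi$ has order $\log^4(t/\delta)$. We prove that the smallest overhead valid for all reservoirs has order
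\[
\ell\,\big(\log t\,\log\log t+\log^2\ell\big),
\]
with $\ell=\log(1/\delta)$ for a guarantee at a given time and $\ell=\log(\log t/\delta)$ for a guarantee at all times. A single algorithm attains this order for every $\delta$. It needs only a bound on the variance of the noise, whose law may differ between arms. If the reward distributions are instead stochastically ordered, it needs no parameter and no moment assumption, and its complexity function can be polynomially smaller than $S$. The matching lower bound holds on one fixed Gaussian instance, even when the learner knows that instance.
\end{abstract}

\section{Introduction}

When there are far more arms than pulls, a learner cannot expect to find the best arm. A realistic aim is to recommend an arm that beats all but a small fraction of the others, and to make this fraction shrink quickly with time. Pilliat \cite{Pil} gave a guarantee of this kind for every distribution of the arm means, up to a polylogarithmic factor that he describes as suboptimal. This paper finds the exact order of that factor, and obtains it under weaker assumptions on the rewards.

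Formally, each arm $a\in\{1,2,\dots\}$ has a hidden \emph{rank} $\gamma(a)$, uniform on $(0,1)$, and a sequence of rewards $(X_{a,s})_{s\ge1}$. Small ranks are better. The pairs $(\gamma(a),(X_{a,s})_s)$ are independent across arms, and the rewards of an arm are independent given its rank. We work under either one of two assumptions.
\begin{itemize}
\item[(V)] \emph{Bounded variance.} We have $X_{a,s}=\lambda_{\gamma(a)}+\varepsilon_{a,s}$ for an unknown nonincreasing function $\eta\mapsto\lambda_\eta$. Given $\gamma(a)$, the noise $\varepsilon_{a,s}$ is centered with variance at most $\zeta^2$, where $\zeta>0$ is known. Its law may depend on $a$, $s$ and $\gamma(a)$.
\item[(O)] \emph{Stochastic order.} Given $\gamma(a)=\eta$, each reward of $a$ has distribution function $F_\eta$, and $F_\rho\le F_\nu$ whenever $\rho\le\nu$. Nothing else is known about the family $(F_\eta)$.
\end{itemize}
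The model of \cite{Pil} is the case of (V) in which the noise is $\zeta^2$-sub-Gaussian. Assumption (O) covers Bernoulli and Poisson rewards, as well as additive noise with an arbitrary common law.

At time $t$ the learner pulls one arm, observes its next reward, and recommends an arm $\hat r_t$. We use the following criterion.

\begin{definition}[Achievable ranks \cite{Pil}]
An algorithm achieves the ranks $(\eta_t)_{t\ge1}$ with confidence $1-\delta$ if $\PP(\gamma(\hat r_t)\le\eta_t\text{ for all }t\ge1)\ge1-\delta$.
\end{definition}

\subsection{Related Work}

For reservoirs with $\lambda_0-\lambda_\eta\asymp\eta^\alpha$, Carpentier and Valko \cite{CV} found the minimax simple regret up to logarithmic factors. At the critical exponent $\alpha=1/2$, their lower bound is $t^{-1/2}$ and their upper bound is $t^{-1/2}\log t$ times iterated logarithms. De Heide et al.\ \cite{dH} treat reservoirs with an isolated optimal atom, and Aziz et al.\ \cite{Aziz} treat a prescribed quantile at fixed confidence.

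The dependence on $\delta$ was studied by Grossman and Moshkovitz \cite{GM} and by Gong and Sellke \cite{GS}. For Bernoulli arms and a prescribed accuracy, the latter show that the optimal fixed budget grows like $\log(1/\delta)(\log\log(1/\delta))^2$, and they compute the constant. This is a limit as $\delta\to0$ with the quantile and the accuracy held fixed.

Methods for general reservoirs usually run a finite-armed procedure, such as Sequential Halving \cite{KKS}, on brackets of many sizes \cite{Li,KSJ,Zhao}. The anytime algorithm of Zhao et al.\ \cite{Zhao} does not need $\delta$, and its error exponent is linear in $t$ up to logarithmic factors. Hwang and Park \cite{HP} avoid brackets, but the estimation term of their bound involves the total number of arms, so it does not apply to an infinite reservoir.

The closest work is \cite{Pil}, from which we take the framework and the quantities $G$, $S$ and $\eta^*_t$ recalled in Section~\ref{sec:main}. Its main theorem says that the algorithm $\OSE$, given $\zeta$ and $\delta$, achieves the ranks $\eta_t^*(\psi)$ with $\psi=2^{30}\log^4(5t/\delta)$ under sub-Gaussian noise.

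\subsection{Contributions}

First, we reduce the overhead $\psi$ (Theorem~\ref{th:upper}). For fixed $\delta$ it drops from $\log^4t$ to $\log t\,(\log\log t)^2$, and its dependence on $\log(1/\delta)$ drops from quartic to nearly linear. Our algorithm, $\CREST$, does not take $\delta$ as input, and it requires finite variance in place of sub-Gaussian tails.

Second, we show that the new overhead is optimal up to a universal constant (Theorem~\ref{th:lower}). The bounds match for every pair $(t,\delta)$ with $\delta\le1/2$, and the extra price of uniformity in time is also shown to be necessary. To our knowledge, no earlier result identifies the order jointly in $t$ and $\delta$.

Third, the same overhead holds under (O) with no input at all. The algorithm then recovers the complexity function of \cite{Pil} without knowing $\zeta$, and it improves the polynomial rates for noise such as the uniform or exponential (Section~\ref{sec:impl}).

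Optimality here concerns the smallest $\psi$ that works for all reservoirs; a particular reservoir may allow less. The numerical constants are large, and we make no claim about empirical performance.

\subsection{Technical Overview}

We replace the brackets by one elimination tournament that admits new arms at every level, as in \cite{dH}. The main new ingredient is the selection rule. Besides the apparent best arms, we retain the \emph{most recent} arms among those that are not clearly worse. The arms admitted at one unknown level play the role of the correct bracket. Later arrivals are too few to displace them. Earlier arrivals can displace them only by being clearly better, which does no harm. This saves the logarithmic cost of brackets without any relation between the noise laws of different arms.

As in Median Elimination \cite{EMM}, the quality of the survivors may decline a little at each level. For very small $\delta$, the decline over the last $\log\log(1/\delta)$ levels matters, and these levels need more samples. To avoid knowing $\delta$, we measure the decline in a first tournament and use it to set the sample sizes of a second one.

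The lower bound combines two changes of measure. The first shows that a learner who keeps a good arm through $\log t$ scales must oversample by a factor $\log\log t$ at most of these scales. It is related in spirit to Farrell's bound for sequential tests \cite{Far}. The second makes the rewards of each arm deteriorate slowly. That idea comes from \cite{GS}; we give a nonasymptotic version that is uniform in the target rank.

\section{Main Result}\label{sec:main}

We measure the separation between two ranks $\rho<\nu$ by
\begin{equation}\label{eq:D}
D(\rho,\nu)=
\begin{cases}
(\lambda_\rho-\lambda_\nu)/\zeta&\text{under (V)},\\[2pt]
\big\|\sqrt{F_\nu}-\sqrt{F_\rho}\big\|_\infty\vee\big\|\sqrt{1-F_\rho}-\sqrt{1-F_\nu}\big\|_\infty&\text{under (O)}.
\end{cases}
\end{equation}
With the conventions $1/0=\infty$ and $\inf\emptyset=1$, define
\begin{gather*}
G(\rho,\nu)=\frac{\nu}{\rho\,D(\rho,\nu)^2}\vee\frac1\rho,\qquad
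S(\eta)=\inf_{\rho<\eta}\ \sup_{\nu\ge\eta}G(\rho,\nu),\\
\eta^*_t(\psi)=\inf\{\eta\in(0,1):S(\eta)\le t/\psi\}.
\end{gather*}
Under (V) these are exactly the quantities of \cite{Pil}. Since $S\ge1$, we have $\eta_t^*(\psi)=1$ when $\psi>t$. The optimal overhead is expressed through
\[
\Psi(t,\ell)=\ell\,\big[\log(16t)\log\log(16t)+\log^2(1+\ell)\big].
\]

\begin{theorem}\label{th:upper}
There is a universal constant $C\ge1$ such that, under (V) or (O), the recommendations of $\CREST$ (Algorithm~\ref{alg:crest}) have the following properties.
\begin{itemize}
\item[(a)] Let $t\ge1$, $\delta\in(0,1/2]$ and $\psi\ge C\,\Psi(t,\log(1/\delta))$. With probability at least $1-\delta$, we have $\gamma(\hat r_{t'})\le\eta^*_t(\psi)$ for all $t'\ge t$.
\item[(b)] Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$,
\[
\gamma(\hat r_t)\le\eta^*_t(\psi_{t,\delta}),\qquad\text{where}\quad
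\psi_{t,\delta}=C\,\Psi\Big(t,\log\frac{\log(16t)}{\delta}\Big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (b) has the same form as the main theorem of \cite{Pil}. The next result, proved in Appendix~\ref{app:lower}, shows that both parts are sharp.

\begin{theorem}\label{th:lower}
Let $\lambda_\eta=1-\sqrt\eta$ and let the noise be standard Gaussian. There is a universal constant $c>0$ such that every algorithm, possibly randomized, has the following properties on this instance.
\begin{itemize}
\item[(a)] For all $t\ge1$ and $\delta\in(0,1/2]$,
\[
\PP\Big(\gamma(\hat r_t)>c\Big[1\wedge\frac{\Psi(t,\log(1/\delta))}{t}\Big]\Big)>\delta .
\]
\item[(b)] Almost surely, $\gamma(\hat r_t)>c\,\log t\,(\log\log t)^2/t$ for infinitely many $t$.
\end{itemize}
\end{theorem}

This instance satisfies (V) with $\zeta=1$, and the choice $\rho=\eta/4$ gives $S(\eta)\le16/\eta$. It also satisfies (O), for which Proposition~\ref{prop:compare}(i) gives $S(\eta)\le1600/\eta$. In both cases $\eta_t^*(\psi)\le1600\psi/t$. Hence, at any given $(t,\delta)$, no algorithm satisfies Theorem~\ref{th:upper}(a) with
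\[
\psi\le\frac{c}{1600}\big[t\wedge\Psi(t,\log(1/\delta))\big].
\]
Moreover, $\psi_{t,\delta}\sim C\log t\,(\log\log t)^2$ for fixed $\delta$. If $C$ is replaced by a small enough constant, the event in Theorem~\ref{th:upper}(b) therefore has probability zero for every algorithm.

\section{Algorithms}\label{sec:algo}

To treat both assumptions at once, we attach to each rank $\eta$ a bounded function $v_\eta$, its \emph{signature}. Under (V), the domain is a single point and $v_\eta=\lambda_\eta/\zeta$. Under (O), the domain is $\mathbb R\times\{+,-\}$ and
\[
v_\eta(y,+)=\sqrt{1-F_\eta(y)},\qquad v_\eta(y,-)=-\sqrt{F_\eta(y)}.
\]
Inequalities between functions are pointwise, and $\|\cdot\|$ is the supremum norm. In both cases,
\begin{equation}\label{eq:sig}
v_\rho\ge v_\nu\quad\text{and}\quad\|v_\rho-v_\nu\|=D(\rho,\nu)\qquad\text{for }\rho<\nu .
\end{equation}

\begin{lemma}\label{lem:est}
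For each $n\ge1$ there is an estimator $\hat v$, computed from $n$ rewards of an arm, such that, given that the arm has rank $\eta$,
\[
\PP(\|\hat v-v_\eta\|>z)\le256\log(e/z)\,e^{-nz^2/256}\qquad\text{for all }z\in(0,1].
\]
\end{lemma}

Under (V), $\hat v$ combines median-of-means estimators by the device of Devroye et al.\ \cite{DLLO}. Under (O), it replaces $F_\eta$ by the empirical distribution function. Both bounds follow from standard arguments, which we give in Appendix~\ref{app:tech}.

A tournament has integer parameters $J\ge10$ and $B\ge0$, and levels $j=0,\dots,J$. Level $j$ uses
\[
w_j=2^{-j},\qquad h_j=4^{J-j},\qquad r_j=\lceil\log(J+1)\rceil+B\,\1\{j>J-B\},\qquad n_j=2^{12}4^jr_j .
\]
Thus $B$ increases the sample sizes of the last $B$ levels. Ties are broken by index. If a rule asks for more arms than are available, it takes all of them.

\begin{algorithm}[ht]
\caption{Tournament$(J,B)$}\label{alg:tour}
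\begin{algorithmic}[1]
\State $\mathcal P\gets\emptyset$
\For{$j=0,\dots,J$}
\State Add to the pool $\mathcal P$ the $h_j$ unused arms of smallest index
\State Pull each $a\in\mathcal P$ $n_j$ times and compute $\hat v_{a,j}$ from these rewards alone
\State For each $x$, let $\theta_j(x)$ be the $h_j$-th largest of the values $\hat v_{a,j}(x)$, $a\in\mathcal P$
\State Set $U_{a,j}=\sup_x(\hat v_{a,j}-\theta_j)(x)$ and $L_{a,j}=\inf_x(\hat v_{a,j}-\theta_j)(x)$
\State \emph{Leaders:} the $2h_j$ arms with the largest $U_{a,j}$
\State \emph{Anchors:} the $h_j$ arms with the largest $L_{a,j}$
\State \emph{Challengers:} the $h_j$ arms of largest index among those with $L_{a,j}\ge-15w_j$
\State Keep in $\mathcal P$ only the leaders, anchors and challengers
\EndFor
\State Let $\hat a$ be the anchor of level $J$ \Comment{Winner}
\State Pull $\hat a$ another $n_J$ times and compute an estimate $\tilde v$ from these rewards alone
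\State $\hat K\gets\min\{k\ge0:\ \tilde v\ge\theta_j-13w_j\text{ for all }0\le j\le J-k\}$ \Comment{Defect}
\State \Return $(\hat a,\hat K)$
\end{algorithmic}
\end{algorithm}

The defect $\hat K\le J+1$ is the number of final levels that must be ignored for the winner to pass all remaining thresholds. The pool at level $j$ has between $h_j$ and $4h_{j-1}+h_j=17h_j$ arms. A tournament therefore uses at most
\begin{equation}\label{eq:cost}
18\cdot2^{12}\,4^J\sum_{j=0}^Jr_j\le C_1\,4^J\,(J\log J+B^2)
\end{equation}
pulls, where $C_1$ is universal. Under (O), all functions handled by the algorithm are step functions with jumps at observed rewards, so each step is a finite computation.

\begin{algorithm}[ht]
\caption{Certified Recency Elimination by Successive Tournaments ($\CREST$)}\label{alg:crest}
\begin{algorithmic}[1]
\State Recommend arm $1$ until the first epoch ends
\For{epochs $J=10,11,\dots$}
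\State $(\hat a_1,\hat K_1)\gets$ Tournament$(J,0)$
\State $(\hat a_2,\hat K_2)\gets$ Tournament$(J,\hat K_1)$
\State Recommend the winner with the smaller defect until the next epoch ends
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Implications of the Main Theorem}\label{sec:impl}

\subsection{Uniform $\epsilon$-error probability bound}

Assume (V) and $\lambda_0:=\sup_\eta\lambda_\eta<\infty$. Following \cite{Zhao,Pil}, put $\Delta_\eta=\lambda_0-\lambda_\eta$ and
\[
g(\epsilon)=\sup\{\eta:\Delta_\eta\le\epsilon\},\qquad
H(\epsilon)=\frac1{g(\epsilon/2)}\Big(1\vee\sup_{\nu>g(\epsilon)}\frac{\zeta^2\nu}{\Delta_\nu^2}\Big).
\]
Because $\CREST$ does not depend on $\delta$, Theorem~\ref{th:upper} controls the whole tail of its simple regret.

\begin{corollary}\label{cor:eps}
For all $\epsilon>0$ and $t\ge1$, with $u=t/(4H(\epsilon))$,
\[
\PP\big(\exists t'\ge t:\ \lambda_{\gamma(\hat r_{t'})}<\lambda_0-\epsilon\big)
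\le2\exp\Big(-\frac{u/C}{\log(16t)\log\log(16t)+\log^2(1+u)}\Big).
\]
\end{corollary}

This is a reservoir counterpart of Theorem 6 of \cite{Zhao}, with explicit logarithmic factors and under finite variance.

\begin{proof}
Write the right side as $2e^{-\ell}$. We may assume $\ell\ge\log2$ and $g(\epsilon)<1$. Since $\ell\le u$, we have $C\Psi(t,\ell)\le u$, so Theorem~\ref{th:upper}(a) applies with $\psi=u$ and $\delta=e^{-\ell}$. If $\rho<g(\epsilon/2)$ and $\nu>g(\epsilon)$, then $\lambda_\rho-\lambda_\nu\ge\Delta_\nu/2$. Hence $S(\eta)\le4H(\epsilon)$ for all $\eta>g(\epsilon)$, and $\eta_t^*(u)\le g(\epsilon)$. Almost surely no arm has rank exactly $g(\epsilon)$, and every smaller rank has gap at most $\epsilon$.
\end{proof}

\subsection{Applications to Various Distribution Types}

Under (O), $D$ measures how well a threshold on the reward separates two arms, on the Hellinger scale. Related statistics are used for testing in \cite{PJL} and for adaptive location estimation in \cite{ComV,WG}. We first compare $D$ with the gap.

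\begin{proposition}\label{prop:compare}
Assume (O), write $X_{a,s}=\lambda_{\gamma(a)}+\varepsilon_{a,s}$, and let $\Delta=\lambda_\rho-\lambda_\nu>0$ and $D=D(\rho,\nu)$.
\begin{itemize}
\item[(i)] If the noise is centered and $\zeta^2$-sub-Gaussian given the rank, then $D\ge\frac1{10}(1\wedge\Delta/\zeta)$.
\item[(ii)] If the noise has a common law that gives mass at least $1/2$ to an interval $(y,y+\zeta]$, then $D\ge\frac18(1\wedge\Delta/\zeta)$.
\item[(iii)] If this common law is uniform on an interval of length $\zeta$, or a shifted exponential of scale $\zeta$, then $D^2\ge\frac12(1\wedge\Delta/\zeta)$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:D}, $F_\nu-F_\rho\le2D\,(\sqrt{F_\nu}\wedge\sqrt{1-F_\rho})\le2D$. For (i), integrate this inequality, using the sub-Gaussian tail bounds to the left of $\lambda_\nu$ and to the right of $\lambda_\rho$. This gives $\Delta=\int(F_\nu-F_\rho)\le2D(\Delta+2\sqrt\pi\,\zeta)$. For (ii), cover $(y,y+\zeta]$ by $\lceil\zeta/\Delta\rceil$ half-open intervals of length $\Delta$. One has mass at least $\frac14(1\wedge\Delta/\zeta)$, and this mass is a value of $F_\nu-F_\rho$. For (iii), at the left end of the support of $F_\rho$ we have $F_\rho=0$ and $F_\nu\ge\frac12(1\wedge\Delta/\zeta)$.
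\end{proof}

Every law satisfies (ii) for some $\zeta$. So, for any common noise law, including the Cauchy law, $\CREST$ attains the complexity function of \cite{Pil} within a factor $64$ without being told $\zeta$.

Now suppose that $D^2\gtrsim1\wedge(\Delta/\zeta)^q$. This holds with $q=2$ under (V) and in cases (i) and (ii), and with $q=1$ in case (iii). Take $\rho=\eta/2$ and $\nu\ge\eta$. For the Beta reservoir $\lambda_\eta=1-\eta^\alpha$ we have $\Delta\ge(1-2^{-\alpha})\nu^\alpha$. For the Pareto reservoir $\lambda_\eta=\eta^{-\alpha}$ we have $\Delta\ge(2^\alpha-1)\eta^{-\alpha}$. These give, respectively,
\[
S(\eta)\le C_\alpha\Big(\frac{1\vee\zeta^q}{\eta}\vee\frac{\zeta^q}{\eta^{q\alpha}}\Big)
\qquad\text{and}\qquad
S(\eta)\le C_\alpha\Big(\frac1\eta\vee\zeta^q\eta^{q\alpha-1}\Big).
\]
Table~\ref{tab} follows from Theorem~\ref{th:upper}(b). For $q=2$ it shows the rates of \cite{Pil} with the smaller overhead. For $q=1$ the transition moves from $\alpha=1/2$ to $\alpha=1$. For example, with uniform means and uniform noise, the simple regret is of order $1/\bt$, whereas \cite{Pil} guarantees $t^{-1/2}$ up to logarithms. Rates of this faster type were obtained in \cite{CV} for rewards in $[0,1]$ with $\lambda_0=1$ and known $\alpha$.

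\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|lll|}
\hline
Reservoir&Quantile function $\lambda_\eta$&Upper bound on $\gamma(\hat r_t)$\\\hline
Beta, $q\alpha\le1$&$1-\eta^\alpha$&$(1\vee\zeta^q)/\bt$\\
Beta, $q\alpha>1$&$1-\eta^\alpha$&$\bt^{-1}\vee(\zeta^q/\bt)^{1/(q\alpha)}$\\
Pareto, $q\alpha<1$&$\eta^{-\alpha}$&$\bt^{-1}\vee(\zeta^q/\bt)^{1/(1-q\alpha)}$\\
Pareto, $q\alpha\ge1$&$\eta^{-\alpha}$&$\bt^{-1}\vee\1\{\bt<\zeta^{1/\alpha}\}$\\\hline
\end{tabular}
\caption{Ranks achieved by $\CREST$ with confidence $1-\delta$, where $\bt=t/(C_\alpha\psi_{t,\delta})$.}\label{tab}
\end{table}

\appendix
\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\subsection{High Probability Events}

Fix one call Tournament$(J,B)$. It uses new arms only, so everything below holds conditionally on earlier tournaments. The \emph{error} of a pool arm $a$ at level $j$ is $\|\hat v_{a,j}-v_{\gamma(a)}\|$. Let $Z_j$ be the $\lceil h_j/4\rceil$-th largest error at level $j$. Then fewer than $h_j/4$ pool arms have error greater than $Z_j$. Fix an integer $1\le K\le J-1$, and set
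\[
I=J-K,\qquad h=h_I=4^K,\qquad s=4^{I-9},\qquad\sigma_K=\sum_{j>I}1/r_j .
\]
The next two lemmas are proved in Appendix~\ref{app:tech}. The first controls the errors.

\begin{lemma}\label{lem:err}
(i) With probability at least $1-3e^{-h}$, we have $\|\tilde v-v_{\gamma(\hat a)}\|\le w_I$ and $Z_j\le w_j$ for all $j\le I$.
(ii) With probability at least $1-2e^{-2h/\sigma_K}$, we have $\sum_{j>I}(Z_j-w_j)_+\le w_I$.
\end{lemma}

The second controls the ranks of the new arms. Suppose that $1/s\le\rho\le1$, and let $j_0$ be the largest level with $\rho h_{j_0}\ge8h$. Since $\rho h_0\ge4^9h$ and $\rho h_I\le h$, this level exists, $j_0<I$, and $\rho h_{j_0}<32h$. An arm that enters at level $j_0$ uses a predetermined block of its rewards at each level $j\ge j_0$. Its error at that level is thus defined even if it has been eliminated. Call such an arm a \emph{witness} if its rank is at most $\rho$ and its error is at most $w_j$ at every level $j_0\le j\le I$.

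\begin{lemma}\label{lem:ranks}
With probability at least $1-3e^{-h}$, both of the following hold.
\begin{itemize}
\item[(i)] There are at least $h$ witnesses.
\item[(ii)] For every $j\le I$, at most $3h_j/4$ of the arms entering at levels $j_0,\dots,J$ have rank at most $361\rho sw_j^2$.
\end{itemize}
\end{lemma}

\subsection{Analysis of the Procedure}

\paragraph{Step 1: Two deterministic properties of the threshold.}
At every level $j$:
\begin{itemize}
\item[(P1)] for any $z\ge0$, fewer than $h_j$ pool arms have both error at most $z$ and $U_{a,j}>2z$;
\item[(P2)] more than $h_j/2$ anchors satisfy $v_{\gamma(a)}\ge\theta_j-3Z_j$.
\end{itemize}
For (P1), let $a$ have the largest rank among the arms in question, and choose $x$ with $\hat v_{a,j}(x)>\theta_j(x)+2z$. By \eqref{eq:sig}, every such arm $b$ satisfies
\[
\hat v_{b,j}(x)\ge v_{\gamma(a)}(x)-z\ge\hat v_{a,j}(x)-2z>\theta_j(x).
\]
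Fewer than $h_j$ values can strictly exceed the $h_j$-th largest one.

For (P2), call an arm accurate if its error is at most $Z_j$, and let $m<h_j/4$ be the number of other pool arms. For each $x$, at least $h_j-m$ accurate arms have $\hat v_{a,j}(x)\ge\theta_j(x)$, and hence $v_{\gamma(a)}(x)\ge\theta_j(x)-Z_j$. By \eqref{eq:sig}, the $h_j-m$ accurate arms of smallest rank satisfy the last inequality for all $x$ at once. They therefore have $L_{a,j}\ge-2Z_j$. It follows that at least $h_j-m$ anchors have $L_{a,j}\ge-2Z_j$. At least $h_j-2m>h_j/2$ of these anchors are accurate, which gives (P2).

\paragraph{Step 2: The defect is small.}
For $j<J$, (P2) provides more than $2h_{j+1}$ arms of the next pool with $v_{\gamma(a)}\ge\theta_j-3Z_j$. At least $h_{j+1}$ of them have error at most $Z_{j+1}$ at level $j+1$. Thus $\theta_{j+1}\ge\theta_j-3Z_j-Z_{j+1}$. At level $J$, (P2) reads $v_{\gamma(\hat a)}\ge\theta_J-3Z_J$. Together these give
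\[
v_{\gamma(\hat a)}\ge\theta_j-4\sum_{i\ge j}Z_i\qquad\text{for all }j .
\]
On the events of Lemma~\ref{lem:err}, every $j\le I$ satisfies $\sum_{i\ge j}Z_i\le2w_j+w_I\le3w_j$. Hence $\tilde v\ge\theta_j-13w_j$ for all $j\le I$, that is, $\hat K\le K$. We have shown
\begin{equation}\label{eq:progress}
\PP(\hat K>K)\le5\exp\big(-4^K/(1\vee\sigma_K)\big).
\end{equation}

\paragraph{Step 3: A small defect certifies a small rank.}
Write $\bar\eta(s)=\inf\{\eta\in(0,1):S(\eta)<s\}$. We claim that, for every $B$,
\begin{equation}\label{eq:cert}
\PP\big(\hat K\le K\text{ and }\gamma(\hat a)>\bar\eta(4^{J-K-9})\big)\le6e^{-4^K}.
\end{equation}
By continuity of probability, it suffices to prove this with $\bar\eta(s)$ replaced by any $\eta$ such that $S(\eta)<s$. For such an $\eta$ there is $\rho\in[1/s,\eta)$ with $\nu\le\rho sD(\rho,\nu)^2$ for all $\nu\ge\eta$. By \eqref{eq:sig},
\begin{equation}\label{eq:star}
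\nu\ge\eta\ \text{ and }\ v_\nu\ge v_\rho-z\quad\Longrightarrow\quad\nu\le\rho sz^2 .
\end{equation}
Work on the events of Lemmas~\ref{lem:err}(i) and~\ref{lem:ranks}. Suppose for a contradiction that $\hat K\le K$ and $\gamma(\hat a)>\eta$. Then
\begin{equation}\label{eq:winner}
v_{\gamma(\hat a)}\ge\theta_j-14w_j\qquad\text{for all }j\le I .
\end{equation}
Consider a witness $a$ that is in the pool at a level $j\le I$.

\emph{Case 1: $U_{a,j}>2w_j$.} By (P1) and $Z_j\le w_j$, fewer than $h_j+h_j/4$ pool arms satisfy this inequality. So $a$ is a leader and is retained.

\emph{Case 2: $U_{a,j}\le2w_j$.} Then $\theta_j\ge\hat v_{a,j}-2w_j\ge v_\rho-3w_j$. By \eqref{eq:winner}, $v_{\gamma(\hat a)}\ge v_\rho-17w_j$, and \eqref{eq:star} yields
\begin{equation}\label{eq:eta}
\eta<\gamma(\hat a)\le289\rho sw_j^2 .
\end{equation}
For $j=I$ the right side is less than $\rho$, so this case can only occur when $j<I$. Since $\gamma(a)<\gamma(\hat a)$, we also have
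\[
\hat v_{a,j}\ge v_{\gamma(\hat a)}-w_j\ge\theta_j-15w_j .
\]
Thus $a$ is eligible to be a challenger. If it is not one, there are $h_j$ challengers of larger index, all of which entered at level $j_0$ or later. More than $3h_j/4$ of them have error at most $w_j$. Each such arm $b$ satisfies
\[
v_{\gamma(b)}\ge\theta_j-16w_j\ge v_\rho-19w_j .
\]
Hence $\gamma(b)\le361\rho sw_j^2$, by \eqref{eq:star} if $\gamma(b)\ge\eta$ and by \eqref{eq:eta} otherwise. This contradicts Lemma~\ref{lem:ranks}(ii). So $a$ is a challenger and is retained.

By induction, all witnesses reach level $I$, where they fall under Case 1. There are at least $h=h_I$ of them, which contradicts (P1) with $z=w_I$. This proves \eqref{eq:cert}.

\paragraph{Step 4: One epoch is both cheap and correct.}
For all $J\ge10$ and $K\ge1$, we claim that, with probability at least $1-22e^{-4^K}$,
\begin{equation}\label{eq:epoch}
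\hat K_1\le2K+1\quad\text{and epoch $J$ selects an arm of rank at most }\bar\eta(4^{J-K-9}).
\end{equation}
The first assertion is automatic if $2K\ge J$. Otherwise, apply \eqref{eq:progress} with $2K$ in place of $K$. As $\sigma_{2K}\le2K\le4^K$, the assertion fails with probability at most $5e^{-4^K}$.

The second assertion is automatic if $J-K\le9$, so assume $J-K\ge10$. If $\hat K_1>K$, the second tournament has $r_j\ge K$ for all $j>J-K$, and so $\sigma_K\le1$. By \eqref{eq:progress}, $\PP(\hat K_1\wedge\hat K_2>K)\le5e^{-4^K}$. Applying \eqref{eq:cert} to each of the two tournaments proves the claim.

\paragraph{Step 5: Proof of part (a).}
We may assume $t\ge\psi$. Put $\ell=\log(1/\delta)\ge\log2$, and let $K$ be the smallest integer with $4^K\ge\log(88/\delta)$. Then $4^K\le32\ell$ and $K=O(\log(1+\ell))$. Let $J$ be the smallest integer with $4^{J-K-9}>t/\psi$. Then $J\ge10$,
\[
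\bar\eta(4^{J-K-9})\le\eta_t^*(\psi),\qquad\text{and}\qquad4^J\le32\cdot4^{10}\,\ell t/\psi\le t,
\]
where the last inequality holds for $C$ large. In particular, $J\le\log t$.

Apply \eqref{eq:epoch} to every epoch $J'\ge10$, with $K+|J'-J|$ in place of $K$. The total failure probability is at most $44\sum_{i\ge0}e^{-4^{K+i}}\le88e^{-4^K}\le\delta$. Outside the failure event, every epoch $J'\ge J$ selects an arm of rank at most $\bar\eta(4^{J-K-9})$. Moreover, by \eqref{eq:cost}, epoch $J$ ends by time
\[
2C_1\sum_{i\ge0}4^{J-i}\big[J\log J+(2K+2i+1)^2\big]
=O\big(4^J(J\log J+K^2)\big)=O\Big(\frac{t\,\Psi(t,\ell)}{\psi}\Big).
\]
The implied constants are universal, so this is at most $t$ when $C$ is large enough.

\paragraph{Step 6: Proof of part (b).}
Let $C_2$ be the constant obtained in Step 5. Apply (a) at the times $2^k$, $k\ge0$, with $\delta_k=\delta/(k+2)^2$. The $\delta_k$ sum to less than $\delta$. Let $2^k\le t<2^{k+1}$ and $\ell=\log(\log(16t)/\delta)$. Since $k+2\le\log^2(16t)$, we have $\log(1/\delta_k)\le4\ell$, and so $\Psi(2^k,\log(1/\delta_k))\le64\Psi(t,\ell)$. Therefore
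\[
\frac{2^k}{C_2\Psi(2^k,\log(1/\delta_k))}\ge\frac{t}{128\,C_2\Psi(t,\ell)} .
\]
Both parts of the theorem now hold with $C=128C_2$.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

For $\gamma\in[0,1]$, let $P_\gamma$ be the law of an i.i.d.\ $\mathcal N(1-\sqrt\gamma,1)$ sequence, with expectation $E_\gamma$. By Pinsker's inequality, on at most $n$ observations,
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_\gamma,P_{\gamma'})\le\sqrt n\,|\sqrt\gamma-\sqrt{\gamma'}| .
\end{equation}
Let $\eta_0\le1/4$ be a sufficiently small universal constant. Fix $\eta\le\eta_0$, and write
\[
\Lambda=\log(1/\eta),\qquad u=t\eta,\qquad p=\PP(\gamma(\hat r_t)>\eta).
\]
The following lemma, proved in Appendix~\ref{app:tech}, says that a rule which keeps a perfect arm for a long time must spend many pulls on an average arm.

\begin{lemma}\label{lem:onearm}
Every stopping time $\tau\ge0$, possibly using independent randomization, satisfies
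\[
P_0(\tau>\eta^{-1/2})\le\frac1{\Lambda^2}+\frac{720}{\Lambda\log\Lambda}\int_\eta^1E_\gamma[\tau]\,d\gamma .
\]
\end{lemma}

The arms are i.i.d., so in Steps 1 and 2 we may relabel them so that $\hat r_t$ and all arms pulled by time $t$ lie in $\{1,\dots,t+1\}$. Sums and products over $a$ run over this set, and $N_a$ is the number of pulls of $a$.

\paragraph{Step 1: The cost of finding a good arm.}
We prove that
\begin{equation}\label{eq:lb1}
-\log p\le\frac14+\frac{3000\,u}{\Lambda\log\Lambda}.
\end{equation}
Let $P_+$ and $P_-$ be the averages of $P_\gamma$ over $(0,\eta]$ and over $(\eta,1)$. Under $\QQ$, let all arms have reward law $P_-$. Put $\omega=\eta/(1-\eta)$, and let $Y_a$ be $\omega$ times the likelihood ratio $dP_+/dP_-$ of the observed rewards of $a$. Then $\EE_\QQ Y_a=\omega\ge-\log(1-\eta)$. The likelihood of the history factorizes over the arms, so
\[
p=(1-\eta)^{t+1}\,\EE_\QQ\prod_{a\ne\hat r_t}(1+Y_a).
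\]
Let $f(y)=y\wedge y^2$. For $y\ge0$ we have $y-f(y)\le\log(1+y)\le\frac14+f(y)$. Jensen's inequality gives
\begin{align}
\log p&\ge(t+1)\log(1-\eta)+\sum_a\EE_\QQ\log(1+Y_a)-\EE_\QQ\log(1+Y_{\hat r_t})\notag\\
&\ge-\frac14-2\sum_a\EE_\QQ f(Y_a).\label{eq:jensen}
\end{align}

Fix $a$, and regard the other arms, drawn from $P_-$, as part of the randomization. Then $\tau=N_a$ is a bounded stopping time for the rewards of $a$. Put $W=(1\wedge Y_a)\1\{\tau\le\eta^{-1/2}\}$. A change of measure gives
\[
\EE_\QQ f(Y_a)=\omega\,E_+[1\wedge Y_a]\le2\eta\,\big(P_+(\tau>\eta^{-1/2})+E_+W\big).
\]
Both terms on the right depend on at most $\eta^{-1/2}$ rewards of $a$. On these rewards, \eqref{eq:tv} shows that the laws $P_\gamma$ with $\gamma\le\eta^{3/4}$ are within total variation $\eta^{1/8}$ of one another. Hence $P_+(\tau>\eta^{-1/2})\le P_0(\tau>\eta^{-1/2})+\eta^{1/8}$. Since $\int_\eta^1E_\gamma Y_a\,d\gamma=(1-\eta)\omega=\eta$, we also get
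\[
E_+W\le\eta^{1/8}+\frac1{\eta^{3/4}-\eta}\int_\eta^{\eta^{3/4}}E_\gamma Y_a\,d\gamma\le\eta^{1/8}+2\eta^{1/4}.
\]
For $\eta_0$ small, Lemma~\ref{lem:onearm} now yields
\[
\EE_\QQ f(Y_a)\le2\eta\Big(\frac2{\Lambda^2}+\frac{720\,\EE_\QQ N_a}{\Lambda\log\Lambda}\Big).
\]
Summing over $a$ in \eqref{eq:jensen} and using $\sum_aN_a\le t$ proves \eqref{eq:lb1}.

\paragraph{Step 2: The cost of high confidence.}
We prove that, for a universal constant $C_3$,
\begin{equation}\label{eq:lb2}
-\log p\le C_3\,u/\log^2u\qquad\text{if }u\ge4 .
\end{equation}
After time $t$, keep pulling $\hat r_t$ until it has exactly $t$ pulls, and include these pulls in the history. Now $N_a\le t$ and $\sum_aN_a\le2t$. The means $\mu_a=1-\sqrt{\gamma(a)}$ have the decreasing density $\pi(\mu)=2(1-\mu)$ on $(0,1)$. Set $m=t/\sqrt u\ge1$ and $\kappa=\sqrt\eta/\log\sqrt u$. Put $b_0=0$ and, for $1\le n\le t$,
\[
b_n=\kappa\,(\log(n/m))_+,\qquad d_n=nb_n-(n-1)b_{n-1}.
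\]
Thus $b_n$ is the average of $d_1,\dots,d_n$, and $0\le b_n\le b_t=\sqrt\eta\le1/2$. The usual update formula for a sum of squared deviations gives
\begin{equation}\label{eq:welford}
\sum_{i\le n}(d_i-b_n)^2=\sum_{i=2}^ni(i-1)(b_i-b_{i-1})^2\le n\kappa^2,
\end{equation}
where we used $\log\frac i{i-1}\le(i(i-1))^{-1/2}$.

Define a new measure $\QQ$ by drawing the $\mu_a$ independently from $\pi$ and setting $X_{a,i}=\mu_a(1-d_i)+\xi_{a,i}$, with independent standard Gaussian $\xi_{a,i}$. Let $\mu_a'=\mu_a(1-b_{N_a})$. We compare the law of (history, $\mu'$) under $\QQ$ with that of (history, $\mu$) under $\PP$. For a fixed history, the map $\mu\mapsto\mu'$ is linear with Jacobian $\prod_a(1-b_{N_a})$. The log-likelihood ratio of the two laws is therefore
\begin{align*}
R&=\sum_a\Big[\log\frac{\pi(\mu_a)}{(1-b_{N_a})\pi(\mu_a')}+\frac12\sum_{i\le N_a}\big((X_{a,i}-\mu_a')^2-\xi_{a,i}^2\big)\Big]\\
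&=\sum_a\Big[\log\frac{\pi(\mu_a)}{(1-b_{N_a})\pi(\mu_a')}+\frac{\mu_a^2}2\sum_{i\le N_a}(d_i-b_{N_a})^2-\mu_a\sum_{i\le N_a}d_i\xi_{a,i}+\mu_ab_{N_a}\sum_{i\le N_a}\xi_{a,i}\Big].
\end{align*}
We bound the $\QQ$-expectations of the four terms, each summed over $a$. At most $2t/m=2\sqrt u$ arms have $b_{N_a}\ne0$.
\begin{itemize}
\item Since $\pi(\mu_a)\le\pi(\mu_a')$, the first contributes at most $2\sqrt u\log2$.
\item By \eqref{eq:welford}, the second contributes at most $t\kappa^2=4u/\log^2u$.
\item The third has mean zero, by optional stopping given the means.
\item Wald's second identity gives $\sum_a\EE_\QQ(\sum_{i\le N_a}\xi_{a,i})^2\le2t$. By Cauchy--Schwarz, the fourth contributes at most $\sqrt\eta\,(2\sqrt u\cdot2t)^{1/2}=2u^{3/4}$.
\end{itemize}
Thus $\EE_\QQ R\le C_3u/\log^2u$. Under $\QQ$, we have $\mu'_{\hat r_t}=\mu_{\hat r_t}(1-\sqrt\eta)<1-\sqrt\eta$ almost surely. Hence
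\[
p=\PP(\mu_{\hat r_t}<1-\sqrt\eta)\ge\EE_\QQ e^{-R}\ge e^{-\EE_\QQ R},
\]
which proves \eqref{eq:lb2}.

\paragraph{Step 3: Proof of part (a).}
Put $\ell=\log(1/\delta)\ge\log2$ and $A=\log(16t)\log\log(16t)$. Take $\eta=c\,[1\wedge\Psi(t,\ell)/t]$ with $c\le\eta_0$. We must show that $-\log p<\ell$ when $c$ is small enough.

Suppose first that $\log^2(1+\ell)\le A$. Then $\Psi(t,\ell)\le2\ell A\le2Ae^{\sqrt A}=O(\sqrt t)$, so $\eta\le(16t)^{-1/2}$ for small $c$. It follows that $\log(16t)\le2\Lambda\le\Lambda^2$ and $A\le4\Lambda\log\Lambda$. As $u\le2c\ell A$, \eqref{eq:lb1} gives $-\log p\le\frac14+24000c\ell<\ell$.

Suppose next that $\log^2(1+\ell)>A$. Then $\ell>4$ and $u\le2c\ell\log^2(1+\ell)$. If $u\le\ell$, then \eqref{eq:lb1} suffices, because $\Lambda\ge\log(1/c)$. If $u>\ell$, then $\log u\ge\frac12\log(1+\ell)$, and \eqref{eq:lb2} gives $-\log p\le8cC_3\ell<\ell$.

\paragraph{Step 4: Proof of part (b).}
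Number the arms in the order in which they are first pulled or recommended, so that only the first $2t$ arms are involved by time $t$. Let $t_k=\lceil e^{k^2}\rceil$ and, with the constant $c$ of Step 3,
\[
\eta_k=\frac{c\,\Psi(t_k,\log k)}{t_k}\sim\frac c2\cdot\frac{\log t_k\,(\log\log t_k)^2}{t_k}.
\]
Let $\mathcal G_k$ be generated by the randomization of the algorithm and by the ranks and full reward sequences of the first $2t_k$ arms. The event
\[
\mathcal E_k=\{\gamma(\hat r_{t_k})>\eta_k\}\cup\{\hat r_{t_k}\le2t_{k-1}\}
\]
belongs to $\mathcal G_k$. Given $\mathcal G_{k-1}$, the learner acts as an algorithm that makes at most $t_k$ pulls among the remaining arms, which are still i.i.d. Modify it to recommend arm $2t_{k-1}+1$ whenever $\hat r_{t_k}\le2t_{k-1}$. Part (a), applied to this algorithm with $\delta=1/k$, gives $\PP(\mathcal E_k\mid\mathcal G_{k-1})\ge1/k$ for large $k$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $\mathcal E_k$ occur almost surely.

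The probability that one of the first $2t_{k-1}$ arms has rank at most $\eta_k$ is at most $2t_{k-1}\eta_k=O(e^{-2k}k^2\log^2k)$, which is summable. So, almost surely, $\gamma(\hat r_{t_k})>\eta_k$ for infinitely many $k$. Replacing $c$ by $c/3$ completes the proof.\qed

\section{Proofs of Technical Lemmas}\label{app:tech}

We use Chernoff's bound in the following form. If $T$ is a sum of independent indicators and $\EE T\le m$, then
\begin{equation}\label{eq:chernoff}
\PP(T\ge x)\le(em/x)^x\qquad\text{for all }x>0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
\emph{Under (V).} Divide the rewards by $\zeta$. For $1\le k\le n$, form $k$ disjoint blocks of size $\lfloor n/k\rfloor\ge n/(2k)$. Let $\mathcal I_k$ be the closed interval of radius $\sqrt{8k/n}$ around a median of the block means. By Chebyshev's inequality, each block mean is farther than this radius from $v_\eta$ with probability at most $1/4$. By Hoeffding's inequality, $\PP(v_\eta\notin\mathcal I_k)\le e^{-k/8}$.

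Let $\hat v$ be the midpoint of $\bigcap_{i\ge\hat k}\mathcal I_i$, where $\hat k$ is the smallest index for which this intersection is nonempty. Fix $k$. With probability at least $1-9e^{-k/8}$, all $\mathcal I_i$ with $i\ge k$ contain $v_\eta$. In that case $\hat k\le k$, so $\hat v\in\mathcal I_k$ and $|\hat v-v_\eta|\le\sqrt{32k/n}$. The choice $k=\lfloor nz^2/32\rfloor$ gives $\PP(|\hat v-v_\eta|>z)\le11e^{-nz^2/256}$. This bound is trivial when that choice is $k=0$.

\emph{Under (O).} Let $\Gamma$ be the empirical distribution function of $n$ independent uniform variables. The process $\Gamma(x)/x$ is a reverse martingale on $(0,1]$. Doob's inequality for its exponentials and the binomial Chernoff bounds give
\[
\PP\Big(\sup_{b\le x\le1}|\Gamma(x)/x-1|>y\Big)\le2e^{-nby^2/3}\qquad\text{for }0<y\le1 .
\]
Apply this with $y=z/(2\sqrt b)$ to every $b\le1$ of the form $4^{i-1}z^2$, $i\ge0$. There are at most $2\log(e/z)$ such values. Outside the exceptional events, each $x\in[b,4b\wedge1]$ satisfies
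\[
|\sqrt{\Gamma(x)}-\sqrt x|\le|\Gamma(x)-x|/\sqrt x\le y\sqrt x\le z .
\]
For $x\le z^2/4$ we have $\Gamma(x)\le\Gamma(z^2/4)\le z^2/2$, so the left side is again at most $z$. The empirical distribution function of the rewards has the law of $\Gamma\circ F_\eta$. This handles the coordinates $(\cdot,-)$, and reflecting the uniform variables handles $(\cdot,+)$. The total probability is at most $8\log(e/z)e^{-nz^2/12}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
Let $\mathcal F_j$ be generated by all ranks and by the observations made before level $j$. Given $\mathcal F_j$, the errors at level $j$ are independent. Let $y\ge0$ with $w_j+y\le1$. By Lemma~\ref{lem:est}, each error exceeds $w_j+y$ with probability at most
\begin{equation}\label{eq:single}
256(J+1)\exp(-16r_j-16\cdot4^jr_jy^2)\le(J+1)^{-12}\exp(-16\cdot4^jr_jy^2).
\end{equation}
The pool has at most $17h_j$ arms, and $68e(J+1)^{-12}\le e^{-4}$. So \eqref{eq:chernoff} with $x=h_j/4$ gives
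\begin{equation}\label{eq:Ztail}
\PP(Z_j>w_j+y\mid\mathcal F_j)\le\exp(-h_j-4^{J+1}r_jy^2).
\end{equation}
For (i), take $y=0$ and use $\sum_{j\le I}e^{-h_j}\le2e^{-h}$. The estimate $\tilde v$ uses new rewards, so its error exceeds $w_I$ with probability at most $256(J+1)e^{-16hr_J}\le e^{-h}$.

For (ii), let $j>I$, and put $V_j=w_I\wedge(Z_j-w_j)_+$ and $\beta_j=2\cdot4^Jr_j$. As $I\ge1$, we have $w_j+w_I\le1$. Thus \eqref{eq:Ztail} gives $\PP(V_j>y\mid\mathcal F_j)\le e^{-h_j-2\beta_jy^2}$ for all $y\ge0$. Integrating, $\EE[e^{\beta_jV_j^2}\mid\mathcal F_j]\le1+e^{-h_j}$, and so
\[
\EE\exp\Big(\sum_{j>I}\beta_jV_j^2\Big)\le\prod_{i\ge0}(1+e^{-4^i})\le2 .
\]
If the event in (ii) fails, then $\sum_{j>I}V_j\ge w_I$. By Cauchy--Schwarz, this implies $\sum_{j>I}\beta_jV_j^2\ge2\cdot4^Jw_I^2/\sigma_K=2h/\sigma_K$. Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ranks}]
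The $h_{j_0}$ arms entering at level $j_0$ are witnesses independently. By \eqref{eq:single}, each is one with probability at least $\rho(1-(J+1)^{-11})\ge\rho/2$. The number of witnesses thus has mean at least $4h$. By the lower Chernoff bound, it is less than $h$ with probability at most $e^{-9h/8}$.

At most $\frac43h_{j_0}\le128h/(3\rho)$ arms enter at levels $j_0,\dots,J$, and their indices are deterministic. The number of them with rank at most $361\rho sw_j^2$ has mean at most
\[
\tfrac{128}3\cdot361\cdot hs\,4^{-j}=\tfrac{128}3\cdot361\cdot4^{-9}h_j\le h_j/16 .
\]
By \eqref{eq:chernoff}, it exceeds $3h_j/4$ with probability at most $(e/12)^{3h_j/4}\le e^{-h_j}$. The sum of these probabilities over $j\le I$ is at most $2e^{-h}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onearm}]
Let $p_0=P_0(\tau>e^{\Lambda/2})$. We may assume $p_0\ge\Lambda^{-2}$. The function $\phi(x)=-\log P_0(\tau>e^x)$ is nondecreasing, and it lies in $[0,2\log\Lambda]$ for $x\le\Lambda/2$. For $\eta_0$ small, it follows that
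\[
\int_0^{\Lambda/4}\big[\phi(x+\log\Lambda)-\phi(x-5\log\Lambda)\big]\,dx\le12\log^2\Lambda .
\]
The set $\mathcal S$ of $x\in[0,\Lambda/4]$ at which the integrand is at most $\Lambda^{-1/2}$ therefore has measure at least $\Lambda/8$.

Fix $x\in\mathcal S$, and put
\[
\gamma=e^{-x},\qquad m=\frac{\Lambda^{-5}}\gamma,\qquad n=\frac{\log\Lambda}{45\gamma},\qquad p_1=P_0(\tau>m)\ge p_0\ge\Lambda^{-2}.
\]
By \eqref{eq:tv}, $P_\gamma(\tau>m)\ge p_1-\Lambda^{-5/2}\ge p_1(1-\Lambda^{-1/2})$. Since $n\le\Lambda e^x$, the definition of $\mathcal S$ gives $P_0(m<\tau\le n)\le p_1\Lambda^{-1/2}$. The likelihood ratio $dP_\gamma/dP_0$ of the first $\lfloor n\rfloor$ observations has tenth moment at most $e^{45n\gamma}=\Lambda$ under $P_0$. By H\"older's inequality,
\[
P_\gamma(m<\tau\le n)\le(p_1\Lambda^{-1/2})^{9/10}\Lambda^{1/10}\le p_1\Lambda^{-3/20}.
\]
For $\eta_0$ small we obtain $P_\gamma(\tau>n)\ge p_0/2$, and so $\gamma E_\gamma[\tau]\ge p_0\log\Lambda/90$. Finally,
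\[
\int_\eta^1E_\gamma[\tau]\,d\gamma\ge\int_{\mathcal S}e^{-x}E_{e^{-x}}[\tau]\,dx\ge\frac{p_0\,\Lambda\log\Lambda}{720}.\qedhere
\]
\end{proof}

\end{document}
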